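# Global Bilevel Optimization with Multiple Inner Minima at the Cost of One Inner Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel problem with multiple inner minima can be written as a single-level problem with the constraint $g(x,y)-g^*(x)\le 0$, where $g^*$ is the inner optimal value. Even when this constraint is convex, each evaluation of it is an optimization problem, so one expects the costs of the two levels to multiply. We show that they add. Suppose the outer function is convex, and the constraint is convex for $x$ in a fixed neighborhood of the outer domain. Then a single-loop first-order method reaches global outer accuracy $\epsilon_f$ and inner accuracy $\epsilon_g$ with $\tilde O(\epsilon_f^{-1/2}+\epsilon_g^{-1/2})$ oracle calls. This bound is dimension-free, needs no strong convexity or error bound, and is optimal up to logarithms. If the constraint is only within $\omega$ of a convex one, the same bound holds for $\epsilon_g\ge C\omega$. For $\epsilon_g\le c\omega$, every randomized algorithm needs exponentially many calls, even when the bilevel problem is a linear program.

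## 1 Introduction

Hyperparameter tuning, meta-learning and data selection all choose an outer variable whose quality is known only after a model has been trained. Such tasks lead to the bilevel problem

$$
f^*=\min_{x\in\mathcal X,\ y\in\mathcal S_x} f(x,y)\qquad\text{with}\qquad \mathcal S_x=\arg\min_{y\in\mathcal Y} g(x,y). \tag{1}
$$

For overparameterized models the set $\mathcal S_x$ has many elements, and methods that differentiate a single inner solution can fail [2].

Sow, Ji, Guan and Liang [1] approached this case through the inner value function $g^*(x)=\min_{y\in\mathcal Y}g(x,y)$. They smooth it with a Tikhonov parameter $\alpha$, relax the constraint $g\le g^*$ by $\delta$, and apply a primal-dual method (PDBO). When $f$ is strongly convex and the smoothed constraint is convex, PDBO solves the relaxed problem globally with $\tilde O(\epsilon^{-1/2})$ gradients. That count treats $\alpha$ and $\delta$ as constants. Accuracy $\epsilon$ in (1) calls for $\alpha\asymp\delta\asymp\epsilon$, and their explicit bounds then give $\tilde O(\epsilon^{-7/2})$.

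The rate $\tilde O(\epsilon^{-1/2})$ has since been proved without relaxation for *simple* bilevel problems, which have no variable $x$ [12, 13]. There $g^*$ is a number and is computed once. In (1) it is a function, and an accelerated outer loop around an accelerated inner solver multiplies two factors of order $\epsilon^{-1/2}$. The usual warm-start argument does not help, because a nearly optimal inner point can be far from $\mathcal S_x$.

*This paper asks whether problem (1) itself can be solved globally at the single-level rate, and how much convexity that requires.*

### 1.1 Our Contributions

We measure an instance by its *convexity defect* $\omega$: the amount by which $g^*$ must be changed to make $g-g^*$ jointly convex. The defect is zero for convex quadratic inner problems, singular or not. It is $O(\alpha)$ under the convexity assumption of [1], and finite under the standing assumption of [1].

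**Algorithmic design.** We introduce the tracking level bilevel optimizer (TLBO), which queries two points per iteration and has no inner solver. It combines a cutting plane that stays valid however poor the inner estimate is, a level step whose iterates vary little at every time scale, and an inner tracker organized on a binary tree.

**Convergence rate analysis.** TLBO finds a point with $f\le f^*+\epsilon_f$ and $g-g^*\le\epsilon_g$ in $\tilde O(\epsilon_f^{-1/2}+\epsilon_g^{-1/2})$ calls whenever $\epsilon_g\ge C\omega$. For $\epsilon_f\asymp\epsilon_g$, this is the worst-case order of cost of solving the inner problem at a single $x$, up to logarithms. To our knowledge, no such bound was known for a merely convex inner problem that depends on $x$, even in the quadratic case.

**Lower bounds.** The rate is optimal up to logarithms. The condition $\epsilon_g\ge C\omega$ is optimal up to a constant, since below $c\omega$ the complexity is exponential in the dimension. Our constants depend on the width of a neighborhood of $\mathcal X$ on which the defect is measured. This dependence is unavoidable: without such a margin, $\Omega(\epsilon_g^{-1})$ calls are needed. We do not determine the exact exponent of the margin.

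### 1.2 Related Works

**Bilevel optimization with a convex inner problem.** Most guarantees after [1] concern KKT points of a reformulation. Examples are the $\tilde O(\epsilon^{-4})$ bound of Lu and Mei [3] and the later results in [4, 5]. Chen, Xu and Zhang [6] showed that zero-respecting methods cannot find small hypergradients in general, because exact inner minimizers cannot be located. Our exponential bound builds on that observation. It applies to all randomized algorithms, and it lets them violate inner optimality by a constant.

**Global guarantees.** Global rates are known for a convex hyper-objective with a strongly convex inner problem [7, 8], and under Polyak–Łojasiewicz conditions [9]. For simple bilevel problems, the work in [10, 11, 12] led to the near-optimal bound of Zhang, Chen, Xu and Zhang [13], which is the result closest to ours. We use their solution concept and, as in [12, 13], bisect on the outer value. For a quadratic inner problem one could instead impose $\nabla_y g=0$ as an affine constraint, but the optimal rate for general affine constraints is only $1/T$ [14].

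**Techniques.** Cancelling $g^*$ with a second copy of the inner variable is standard [1, 3, 15]. Our level step is modelled on Lan's accelerated prox-level method [16]. Reducing dynamic regret to static regret in a multiscale dictionary comes from [17, 18], and we use Fenwick's tree [19] as the dictionary. Accelerated tracking of an exogenous sequence of convex problems is studied in [20]. Lemma 1 is a form of Robinson's argument for convex multifunctions [21]. The new ingredients are the reflected cut and its coupling with a level step that makes the inner solutions cheap to track.

## 2 Problem Formulation

The sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^d$ are nonempty, convex, compact and known. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Fix $0<D_{\mathcal X}\le D$ with $\operatorname{diam}\mathcal X\le D_{\mathcal X}$ and $\operatorname{diam}\mathcal Y\le D$. For a margin $r>0$, let

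$$
\mathcal X_r=\{x:\operatorname{dist}(x,\mathcal X)\le r\},\qquad \kappa=\max\{1,\,2D_{\mathcal X}/r\}.
$$

An oracle call returns the values and gradients of $f$ and $g$ at one point. With the inner gap $h(x,y)=g(x,y)-g^*(x)$, problem (1) reads $\min\{f(z):z\in\mathcal Z,\ h(z)\le0\}$.

**Definition 1.** A point $z\in\mathcal Z$ is an *$(\epsilon_f,\epsilon_g)$-solution* of (1) if $f(z)\le f^*+\epsilon_f$ and $h(z)\le\epsilon_g$.

As both tolerances tend to zero, every limit point of such solutions is a global solution of (1). The two-sided requirement $|f(z)-f^*|\le\epsilon_f$ is out of reach of zero-respecting methods already for simple bilevel problems [13].

**Assumption 1.** The function $f$ is convex with $\rho_f$-Lipschitz gradient on $\mathcal Z$. The function $g$ has $\rho_g$-Lipschitz gradient on $\mathcal X_r\times\mathcal Y$, where $\rho_g>0$.

**Assumption 2 (convexity defect at most $\omega$).** There is a function $c:\mathcal X_r\to\mathbb R$ such that

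$$
H(x,y):=g(x,y)-c(x)\ \text{ is convex on }\mathcal X_r\times\mathcal Y,\qquad 0\le g^*(x)-c(x)\le\omega\ \text{ on }\mathcal X_r .
$$

The algorithm has no access to $c$, and $c$ need not be smooth. The function $g$ need not be convex in $x$. Four examples follow, with each hypothesis understood on $\mathcal X_r\times\mathcal Y$.

1. *Quadratic inner problems.* Let $g=\frac12y^\top Ay-y^\top b(x)+a(x)$, with $A\succeq0$, $b$ affine and $a$ smooth. Suppose $\mathcal Y$ contains a solution of $Ay=b(x)$ for each $x$. Then $h=\frac12(Ay-b(x))^\top A^\dagger(Ay-b(x))$ is convex, so $\omega=0$. Evaluating $g^*$ still requires solving a possibly singular system. This class includes least squares with learned labels or offsets, and the first numerical example of [1]. For an unconstrained inner problem one can take $r=2D_{\mathcal X}$ and a large enough ball $\mathcal Y$, so that $\kappa=1$.

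2. *Overparameterized linear models.* Let $g=\ell(Ay-Bx)+a(x)$ with $\ell$ smooth and convex. If for each $x$ some $y\in\mathcal Y$ attains $\min\ell$, then $\omega=0$. Convex simple bilevel problems also have $\omega=0$.

3. *The convexity assumption of [1].* Let $\tilde g^*(x)=\min_{y\in\mathcal Y}\{g(x,y)+\frac\alpha2\|y\|^2\}$. If $g-\tilde g^*$ is convex, take $\omega=\frac\alpha2\max_{\mathcal Y}\|y\|^2$ and $c=\tilde g^*-\omega$.

4. *The standing assumption of [1].* If $h+\nu\|x\|^2$ is convex for some $\nu\ge0$, take $c=g^*-\nu\|x-x_0\|^2$ with $x_0\in\mathcal X$. This gives $\omega=\nu(D_{\mathcal X}+r)^2$. Assumption 1 of [1] makes $g+\frac{\rho_g}2\|x\|^2$ convex, and $-g^*+\frac{\rho_g}2\|x\|^2$ is a supremum of convex functions. So $\nu=\rho_g$ always works there.

**Normalization.** The substitution $x=(D_{\mathcal X}/D)x'$ does not increase $\rho_f$ or $\rho_g$, and Assumption 2 survives when $r$ is decreased. In Section 3 and Appendix A we therefore take $D_{\mathcal X}=D$ and $r=2D/\kappa$.

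## 3 Tracking Level Bilevel Optimizer (TLBO)

### 3.1 TLBO Algorithm

One run of TLBO receives a level $\phi$. It either certifies that $\phi<f^*$, or returns a nearly feasible point whose outer value is at most about $\phi$. The design has three parts.

*A reflected cut.* We linearize $g$ at two points $(\hat x,\hat y)$ and $(\hat x,\hat w)$ with the same outer variable, so that $c$ cancels in the difference. To obtain a cut that is valid at an optimal point $(x^*,y^*)$, we must bound the second linearization of $H$ from below at $x^*$. Convexity only bounds it from above. We therefore apply convexity at the reflected point $\hat x+(\hat x-x^*)/\kappa$. The unknown inner solution there becomes an extra variable $u$.

*A level step with short memory.* The triple $(x,y,u)$ is updated by a projection. Two memory constraints bound its squared movement, both between consecutive iterations and along the edges of a tree.

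*A tracker on the tree.* The second inner variable $w$ is a sum of $O(\log T)$ vectors, one for each time scale. Its regret depends on the squared movement along the tree, which is polylogarithmic. A standard tracker would pay for the path length, for which the level step gives only $\tilde O(\sqrt T)$.

For $t\ge1$, let $\pi(t)$ be $t$ with the lowest nonzero bit of its binary expansion set to zero. Let $\mathcal A_t=\{t,\pi(t),\pi(\pi(t)),\dots,0\}$. Put $\Lambda_0=0$ and

$$
\Gamma_t=\frac{t(t+1)}2,\quad \tau_t=\frac2{t+1},\quad \Lambda_t=\sum_{i=1}^t\frac1i,\quad m=\lfloor\log_2T\rfloor+2,\quad \eta=\frac1{4m\rho_g}.
$$

Then $|\mathcal A_t|\le m$ and $\Lambda_t\le m$ for $t\le T$.

---

**Algorithm 1: TLBO$(\phi,T)$**

Choose $z_0=(x_0,y_0)\in\mathcal Z$. Set $\bar z_0=z_0$, $u_0=\bar w_0=\theta_0=y_0$, $\theta_1=\dots=\theta_T=0$ and $P_0=(z_0,u_0)$.

For $t=1,\dots,T$:

1. *Predict.* Set $\sigma_t=\sum_{j\in\mathcal A_t}\theta_j$ and $\tilde w_t=\Pi_{\mathcal Y}(\sigma_t)$. Set
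$$\hat z_t=(1-\tau_t)\bar z_{t-1}+\tau_tz_{t-1},\qquad \hat w_t=(1-\tau_t)\bar w_{t-1}+\tau_t\tilde w_t .$$

2. *Query.* Let $F_t$ and $G_t$ be the first-order Taylor polynomials of $f$ and $g$ at $\hat z_t=(\hat x_t,\hat y_t)$. Let $G_t'$ be that of $g$ at $(\hat x_t,\hat w_t)$, and let $b_t=\nabla_yg(\hat x_t,\hat w_t)$.

3. *Track.* Set $w_t=\Pi_{\mathcal Y}(\sigma_t-\eta|\mathcal A_t|\,t\,b_t)$, and add $(w_t-\sigma_t)/|\mathcal A_t|$ to $\theta_j$ for each $j\in\mathcal A_t$. Set
$$\bar w_t=(1-\tau_t)\bar w_{t-1}+\tau_tw_t,\qquad e_t=\tfrac{\rho_g}2\|\bar w_t-\hat w_t\|^2 .$$

4. *Cut.* Let $\mathcal C_t$ be the set of $P=(x,y,u)\in\mathcal Z\times\mathcal Y$ that satisfy
$$F_t(x,y)\le\phi, \tag{2}$$
$$G_t(x,y)-G_t'\big(x,\,(1+\kappa)\bar w_t-\kappa u\big)\le(1+\kappa)(e_t+\omega), \tag{3}$$
$$\langle P_j-P_0,\,P-P_j\rangle\ge-4D^2(\Lambda_t-\Lambda_j)\quad\text{for } j\in\{t-1,\pi(t)\}. \tag{4}$$
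If $\mathcal C_t$ is empty, stop and return "low".

5. *Update.* Set $P_t=(z_t,u_t)=\Pi_{\mathcal C_t}(P_0)$ and $\bar z_t=(1-\tau_t)\bar z_{t-1}+\tau_tz_t$.

Return $\bar z_T$.

---

Steps 4 and 5 involve only the known set $\mathcal Z\times\mathcal Y$ and four halfspaces. They use no oracle calls and, as is usual for level methods, we take them to be exact. Since $\mathcal A_t\setminus\{t\}\subset\mathcal A_{t-1}$ for $t\ge2$, only $O(\log T)$ vectors need to be stored.

### 3.2 Convergence Rate of TLBO

**Theorem 1.** *Let Assumptions 1 and 2 hold. If Algorithm 1 returns "low", then $\phi<f^*$. Otherwise its output satisfies*

$$
f(\bar z_T)\le\phi+\frac{20\,m\,\rho_fD^2}{T^2},\qquad h(\bar z_T)\le12\kappa^3\omega+\frac{4800\,\kappa^4m^4\rho_gD^2}{T^2}.
$$

Although the method is accelerated, the defect does not accumulate with $T$. Bisection on $\phi$ gives the main complexity bound.

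**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon_f,\epsilon_g>0$ with $\epsilon_g\ge24\kappa^3\omega$. A deterministic algorithm finds an $(\epsilon_f,\epsilon_g)$-solution of (1) with*

$$
\tilde O\left(1+D\sqrt{\frac{\rho_f}{\epsilon_f}}+\kappa^2D\sqrt{\frac{\rho_g}{\epsilon_g}}\right)
$$

*oracle calls. The hidden factor is polylogarithmic in the displayed quantity and in $D\|\nabla f(z_0)\|/\epsilon_f$. It does not depend on $p$ or $d$.*

*Proof.* Take the least $T$ for which the two $T^{-2}$ terms in Theorem 1 are at most $\epsilon_f/2$ and $\epsilon_g/2$, respectively. With $M=2D\|\nabla f(z_0)\|+\rho_fD^2$, we have $|f^*-f(z_0)|\le M$. Start from $\phi_\pm=f(z_0)\pm M$. The run at $\phi_+$ returns a point.

Now run TLBO at the midpoint of $[\phi_-,\phi_+]$. Move $\phi_-$ to the midpoint if the answer is "low", and move $\phi_+$ there otherwise. This keeps $\phi_-\le f^*$. After $O(\log(2+M/\epsilon_f))$ runs we have $\phi_+-\phi_-\le\epsilon_f/2$. The point returned at level $\phi_+$ is then an $(\epsilon_f,\epsilon_g)$-solution. ∎

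## 4 Lower Complexity Bounds

In this section algorithms may query anywhere in $\mathcal X_r\times\mathcal Y$.

### 4.1 Optimality of the Rate and Necessity of the Margin

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $\rho_f,\rho_g,D,\epsilon_f,\epsilon_g>0$ and $1\le\kappa\le c_1\rho_gD^2/\epsilon_g$. Every deterministic algorithm needs*

$$
\Omega\left(D\sqrt{\frac{\rho_f}{\epsilon_f}}+\sqrt\kappa\,D\sqrt{\frac{\rho_g}{\epsilon_g}}\right)
$$

*calls to find an $(\epsilon_f,\epsilon_g)$-solution of some instance that satisfies Assumptions 1 and 2 with these parameters and $\omega=0$.*

For fixed $\kappa$ this is the classical single-level bound, as also noted in [13], and Corollary 1 matches it up to logarithms. The factor $\sqrt\kappa$ comes from not knowing $g^*$. Taking $\kappa\asymp\rho_gD^2/\epsilon_g$ shows that convexity of $h$ on $\mathcal Z$ alone cannot give a bound better than order $1/\epsilon_g$.

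### 4.2 Exponential Complexity below the Defect

**Theorem 3.** *Let $\omega>0$, and consider any randomized algorithm that makes fewer than $\lfloor e^{p/800}/8\rfloor$ calls. There is an instance with outer dimension $p$ that satisfies Assumptions 1 and 2 with*

$$
d=2,\qquad\kappa=1,\qquad D=11,\qquad\rho_g=O(\omega),
$$

*on which the algorithm returns a $(1/4,\ \omega/5000)$-solution with probability at most $1/4$. In this instance $f$ is linear with $\|\nabla f\|=1$, $g$ is jointly convex, the feasible set of (1) is convex, and the hyper-objective $x\mapsto\min_{y\in\mathcal S_x}f(x,y)$ is linear.*

For $\kappa=1$, the complexity thus changes abruptly within a constant factor of the defect. It is near-optimal and dimension-free for $\epsilon_g\ge24\omega$, and exponential for $\epsilon_g\le\omega/5000$.

In the hard instance, $y\in\mathcal S_x$ amounts to two linear constraints, so (1) is a linear program over the known set $\mathcal Z$. Hence convexity of the gap cannot be weakened to convexity of the bilevel program.

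## 5 Conclusion

Bilevel problems with a convex outer function and a nearly convex inner gap can be solved globally at the accelerated single-level rate. For a fixed margin, not knowing the value function costs only logarithmic factors. The convexity defect determines, up to a constant, the best inner accuracy that can be guaranteed with polynomially many calls. The exact exponent of $\kappa$, which lies between $1/2$ and $2$, remains open, as does the necessity of the logarithms.

# Supplementary Materials

## A Proof of Theorem 1

Recall that $r=2D/\kappa$. Assumption 2 gives $0\le h\le H\le h+\omega$. Define

$$
\mathcal K=\{(x,y)\in\mathcal X_r\times\mathcal Y:H(x,y)\le\omega\},\qquad\mathcal K_x=\{y:(x,y)\in\mathcal K\}.
$$

The set $\mathcal K$ is convex, and $\mathcal K_x\supset\mathcal S_x\ne\emptyset$ for every $x\in\mathcal X_r$.

### A.1 Supporting Lemmas

**Lemma 1.** *If $x,x'\in\mathcal X_{r/2}$ and $y\in\mathcal K_x$, then some $y'\in\mathcal K_{x'}$ satisfies $\|y'-y\|\le\kappa\|x'-x\|$.*

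*Proof.* Let $\Delta=\|x'-x\|>0$. Put $x''=x'+\frac r{2\Delta}(x'-x)\in\mathcal X_r$ and pick $y''\in\mathcal K_{x''}$. Then $x'=(1-\lambda)x+\lambda x''$ with $\lambda=\Delta/(\Delta+r/2)\le\kappa\Delta/D$. Take $y'=(1-\lambda)y+\lambda y''$. ∎

The next lemma shows that $H$ is smooth up to the defect, so no Tikhonov term is needed.

**Lemma 2.** *There is a map $\zeta:\mathcal X\to\mathbb R^p$ such that, for every $z=(x,y)\in\mathcal Z$, the affine function*

$$
L_z(z')=H(z)+\langle\nabla g(z),z'-z\rangle+\langle\zeta(x),x'-x\rangle
$$

*satisfies $L_z\le H$ on $\mathcal X_r\times\mathcal Y$. Moreover, for $z'=(x',y')\in\mathcal Z$,*

$$
H(z')\le L_z(z')+\frac{\kappa\omega}D\|x'-x\|+\frac{3\kappa\rho_g}2\|x'-x\|^2+\frac{\rho_g}2\|y'-y\|^2. \tag{5}
$$

*Proof.* Each $x\in\mathcal X$ is interior to $\mathcal X_r$, so $H(\cdot,y_0)$ has a subgradient at $x$. Write it as $\nabla_xg(x,y_0)+\zeta(x)$. We have

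$$
H(z')-L_z(z')=E_g(z,z')+E_c(x,x'),\qquad E_c(x,x'):=c(x)-c(x')-\langle\zeta(x),x'-x\rangle, \tag{6}
$$

where $E_g$ is the Taylor remainder of $g$, so that $|E_g(z,z')|\le\frac{\rho_g}2\|z'-z\|^2$.

For $y=y'=y_0$ the left side of (6) is nonnegative. Hence $E_c(x,x')\ge-\frac{\rho_g}2\|x'-x\|^2$, and so $H(z')-L_z(z')\ge-\rho_g\|z'-z\|^2$ for all $y$ and $y'$. The function $H-L_z$ is convex and vanishes at $z$. Applying the last bound at $z+s(z'-z)$, dividing by $s$ and letting $s\downarrow0$ gives $L_z\le H$.

To prove (5), let $a(x,y)=\nabla_xg(x,y)+\zeta(x)$. For a unit vector $e$, choose $y''\in\mathcal K_{x+re}$. Since $H\ge0$,

$$
\omega\ge L_{(x,y)}(x+re,y'')\ge r\langle a(x,y),e\rangle+\langle\nabla_yg(x,y),y''-y\rangle. \tag{7}
$$

Fix $x,x'\in\mathcal X$ and $y^\circ\in\mathcal S_x$, and put $\Delta=\|x'-x\|$. Optimality of $y^\circ$ gives $\langle\nabla_yg(x,y^\circ),y''-y^\circ\rangle\ge0$ for all $y''\in\mathcal Y$. Therefore $\langle\nabla_yg(x',y^\circ),y''-y^\circ\rangle\ge-\rho_gD\Delta$. Applying (7) at $(x,y^\circ)$ and at $(x',y^\circ)$ yields

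$$
\|a(x,y^\circ)\|\le\omega/r,\qquad\|a(x',y^\circ)\|\le(\omega+\rho_gD\Delta)/r .
$$

Using $L_{(x',y^\circ)}(x,y^\circ)\le H(x,y^\circ)$, we obtain

$$
H(x',y^\circ)-L_{(x,y^\circ)}(x',y^\circ)\le\langle a(x',y^\circ)-a(x,y^\circ),x'-x\rangle\le\frac{\kappa\omega}D\Delta+\frac{\kappa\rho_g}2\Delta^2 .
$$

By (6), $E_c(x,x')\le\frac{\kappa\omega}D\Delta+\frac{(\kappa+1)\rho_g}2\Delta^2$. Substituting this into (6) for general $y,y'$ and using $\kappa+2\le3\kappa$ proves (5). ∎

From now on write $L_t=L_{\hat z_t}$ and $L_t'=L_{(\hat x_t,\hat w_t)}$. Both are at most $\omega$ on $\mathcal K$, and the $y$-gradient of $L_t'$ is $b_t$. They are built at the same $\hat x_t$, so the terms in $c$ and $\zeta$ cancel in their difference. Thus (3) is the same as

$$
L_t(x,y)\le L_t'\big(x,(1+\kappa)\bar w_t-\kappa u\big)+(1+\kappa)(e_t+\omega). \tag{8}
$$

**Lemma 3 (the cuts are valid).** *If $\phi\ge f^*$, then no $\mathcal C_t$ is empty.*

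*Proof.* Let $z^*=(x^*,y^*)$ solve (1), so that $z^*\in\mathcal K$. The affine map $J(x)=x+(x-x^*)/\kappa$ sends $\mathcal X$ into $\mathcal X_{r/2}$. Whenever $x_t$ is defined, pick $\nu_t\in\mathcal K_{J(x_t)}$. Set $\bar\nu_0=\nu_0$ and

$$
u_t^*=(1-\tau_t)\bar\nu_{t-1}+\tau_t\nu_{t-1},\qquad\bar\nu_t=(1-\tau_t)\bar\nu_{t-1}+\tau_t\nu_t .
$$

These are the recursions that define $\hat x_t$ and $\bar x_t$. Convexity of $\mathcal K$ therefore gives $\bar\nu_t\in\mathcal K_{J(\bar x_t)}$ and $u_t^*\in\mathcal K_{J(\hat x_t)}$. For $t\ge2$,

$$
\|u_t^*-u_{t-1}^*\|\le\|u_t^*-\bar\nu_{t-1}\|+\|\bar\nu_{t-1}-u_{t-1}^*\|\le(\tau_t+\tau_{t-1})D\le4D/t. \tag{9}
$$

We show by induction that $P_t^*=(z^*,u_t^*)\in\mathcal C_t$. Constraint (2) holds because $F_t(z^*)\le f^*\le\phi$.

For (8), note that $x^*=(1+\kappa)\hat x_t-\kappa J(\hat x_t)$. By (5), $L_t'(\hat x_t,\bar w_t)\ge H(\hat x_t,\bar w_t)-e_t\ge-e_t$. Since $L_t'$ is affine,

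$$
L_t'\big(x^*,(1+\kappa)\bar w_t-\kappa u_t^*\big)=(1+\kappa)L_t'(\hat x_t,\bar w_t)-\kappa L_t'\big(J(\hat x_t),u_t^*\big)\ge-(1+\kappa)e_t-\kappa\omega .
$$

Together with $L_t(z^*)\le\omega$, this gives (8).

Constraint (4) is trivial for $j=0$. For $1\le j<t$ we know that $P_j^*\in\mathcal C_j$, so the projection property gives $\langle P_j-P_0,P_j^*-P_j\rangle\ge0$. By (9),

$$
\langle P_j-P_0,P_t^*-P_j^*\rangle=\langle u_j-u_0,u_t^*-u_j^*\rangle\ge-4D^2(\Lambda_t-\Lambda_j).
$$

Adding these two inequalities gives (4). ∎

For the rest of this appendix, suppose the run completes all $T$ iterations. For a sequence $v=(v_0,\dots,v_T)$ in $\mathcal Y$, define its tree variation by

$$
V(v)=\|v_0-y_0\|^2+\sum_{t=1}^T\|v_t-v_{\pi(t)}\|^2 .
$$

Also put $Q=10mD^2$ and $x_t^+=x_t+(x_t-\bar x_t)/\kappa\in\mathcal X_{r/2}$.

**Lemma 4 (the iterates move little at every scale).** *We have $\sum_{t=1}^T\|z_t-z_{t-1}\|^2\le Q$. Moreover, there are sequences $v_t'\in\mathcal K_{x_t}$ and $v_t''\in\mathcal K_{x_t^+}$ such that*

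$$
\max\{V(u),V(v'),V(v'')\}\le100\,\kappa^2m^2D^2 .
$$

*Proof.* Let $\Psi_t=\|P_t-P_0\|^2+8D^2\Lambda_t$. For $j\in\{t-1,\pi(t)\}$, constraint (4) gives

$$
\|P_t-P_j\|^2=\|P_t-P_0\|^2-\|P_j-P_0\|^2-2\langle P_j-P_0,P_t-P_j\rangle\le\Psi_t-\Psi_j .
$$

In particular, $\Psi$ is nondecreasing. Also $\Psi_0=0$ and $\Psi_T\le3D^2+8mD^2\le Q$. Summing with $j=t-1$ proves the first claim.

The length $t-\pi(t)$ takes at most $m$ values, and the intervals $(\pi(t),t]$ of any one length are disjoint. So every nondecreasing sequence $(a_t)$ satisfies $\sum_t(a_t-a_{\pi(t)})\le m(a_T-a_0)$. It follows that

$$
\sum_t\|P_t-P_{\pi(t)}\|^2\le mQ .
$$

This bounds both $V(u)$ and $\sum_t\|x_t-x_{\pi(t)}\|^2$.

Next, for $j<t$ we have $\|\bar x_t-\bar x_j\|\le D\min\{1,\sum_{j<i\le t}\tau_i\}$, and hence $\|\bar x_t-\bar x_j\|^2\le2D^2(\Lambda_t-\Lambda_j)$. Thus $\sum_t\|\bar x_t-\bar x_{\pi(t)}\|^2\le mQ$. Since $\kappa\ge1$, Minkowski's inequality gives $\sum_t\|x_t^+-x_{\pi(t)}^+\|^2\le9mQ$.

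Choose $v_0'=v_0''\in\mathcal K_{x_0}$. Obtain $v_t'$ from $v_{\pi(t)}'$, and $v_t''$ from $v_{\pi(t)}''$, by Lemma 1. Both tree variations are then at most $D^2+9\kappa^2mQ\le100\kappa^2m^2D^2$. ∎

**Lemma 5 (regret of the tracker).** *Let $W_n=\sum_{t\le n}\|w_t-\tilde w_t\|^2$. For every sequence $v$ in $\mathcal Y$ and every $n\le T$,*

$$
\sum_{t\le n}t\,\langle b_t,w_t-v_t\rangle\le2m\rho_gV(v)-2\rho_gW_n .
$$

*Proof.* Let $\Theta_t$ be the stacked vector $(\theta_0,\dots,\theta_T)$ after iteration $t$, and let $\Phi_t\Theta=\sum_{j\in\mathcal A_t}\theta_j$. Among all $\Theta$ with $\Phi_t\Theta=w$, the one closest to $\Theta_{t-1}$ spreads $w-\sigma_t$ equally over $\mathcal A_t$. Its squared distance from $\Theta_{t-1}$ is $\|w-\sigma_t\|^2/|\mathcal A_t|$. Step 3 therefore computes

$$
\Theta_t=\arg\min\Big\{t\langle b_t,\Phi_t\Theta\rangle+\tfrac1{2\eta}\|\Theta-\Theta_{t-1}\|^2:\ \Phi_t\Theta\in\mathcal Y\Big\}.
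$$

Let $\Theta^v$ have blocks $v_0$ and $v_j-v_{\pi(j)}$ for $j\ge1$. Then $\Phi_t\Theta^v=v_t\in\mathcal Y$ for every $t$, and $\|\Theta^v-\Theta_0\|^2=V(v)$. Strong convexity of the problem above gives

$$
t\langle b_t,w_t-v_t\rangle\le\tfrac1{2\eta}\big(\|\Theta^v-\Theta_{t-1}\|^2-\|\Theta^v-\Theta_t\|^2-\|\Theta_t-\Theta_{t-1}\|^2\big).
$$

Since $\Pi_{\mathcal Y}$ is nonexpansive, $\|\Theta_t-\Theta_{t-1}\|^2\ge\|w_t-\sigma_t\|^2/m\ge\|w_t-\tilde w_t\|^2/m$. Sum over $t$ and use $1/(2\eta)=2m\rho_g$. ∎

### A.2 Proof of Theorem 1

The claim about the answer "low" is Lemma 3. Suppose now that the run completes, and put $R=200\kappa^2m^3\rho_gD^2$. Lemmas 4 and 5 give

$$
\sum_{t\le n}t\langle b_t,w_t-v_t\rangle\le R-2\rho_gW_n\qquad\text{for } v\in\{u,v',v''\}\text{ and } n\le T. \tag{10}
$$

Write $s_t=L_t'(x_t,w_t)$ and $\bar H_t=H(\bar x_t,\bar w_t)\ge0$.

**Step 1: acceleration.** We have $\bar z_t-\hat z_t=\tau_t(z_t-z_{t-1})$ and $L_t(\bar z_t)\le(1-\tau_t)H(\bar z_{t-1})+\tau_tL_t(z_t)$. Apply (5) and multiply by $\Gamma_t$. Since $\Gamma_t(1-\tau_t)=\Gamma_{t-1}$, $\Gamma_t\tau_t=t$ and $\Gamma_t\tau_t^2\le2$, we get

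$$
\Gamma_tH(\bar z_t)\le\Gamma_{t-1}H(\bar z_{t-1})+tL_t(z_t)+t\kappa\omega+3\kappa\rho_g\|z_t-z_{t-1}\|^2 .
$$

Summing, and using Lemma 4 with $3\kappa\rho_gQ\le R$, gives

$$
\Gamma_TH(\bar z_T)\le\sum_ttL_t(z_t)+\kappa\omega\Gamma_T+R. \tag{11}
$$

The same computation applies to $(\bar x_t,\bar w_t)$, whose displacement from its query point is $\tau_t(x_t-x_{t-1},\,w_t-\tilde w_t)$. For every $n\le T$ it gives

$$
\Gamma_n\bar H_n\le\sum_{t\le n}ts_t+\kappa\omega\Gamma_n+R+\rho_gW_n. \tag{12}
$$

For $f$, the same computation and (2) give $\Gamma_Tf(\bar z_T)\le\Gamma_T\phi+\rho_fQ$. As $\Gamma_T\ge T^2/2$, this is the first bound of the theorem.

**Step 2: accuracy of the tracker.** Since $(x_t,v_t')\in\mathcal K$, we have $s_t\le\omega+\langle b_t,w_t-v_t'\rangle$. By (10) and (12), $\bar H_n\le(1+\kappa)\omega+2R/\Gamma_n$. Because $\sum_t\tau_t\le2m$,

$$
\sum_tt\bar H_t\le(1+\kappa)\omega\Gamma_T+4mR. \tag{13}
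$$

Also, (12) and $\bar H_T\ge0$ give

$$
-\sum_tts_t\le\kappa\omega\Gamma_T+R+\rho_gW_T. \tag{14}
$$

**Step 3: bounding $L_t(z_t)$.** The point $P_t$ satisfies (8). Expanding $L_t'$ around $(x_t,w_t)$ gives

$$
L_t(z_t)\le s_t+(1+\kappa)\langle b_t,\bar w_t-w_t\rangle+\kappa\langle b_t,w_t-u_t\rangle+(1+\kappa)(e_t+\omega). \tag{15}
$$

To bound the second term, use $\kappa x_t^+=(1+\kappa)x_t-\bar x_t$ and $(x_t^+,v_t'')\in\mathcal K$:

$$
\kappa\omega\ge\kappa L_t'(x_t^+,v_t'')=(1+\kappa)s_t-L_t'(\bar x_t,\bar w_t)+\langle b_t,\bar w_t-w_t\rangle-\kappa\langle b_t,w_t-v_t''\rangle .
$$

Since $L_t'(\bar x_t,\bar w_t)\le\bar H_t$, it follows that

$$
\langle b_t,\bar w_t-w_t\rangle\le\kappa\omega+\bar H_t-(1+\kappa)s_t+\kappa\langle b_t,w_t-v_t''\rangle .
$$

Put $\beta=\kappa(\kappa+2)$ and substitute into (15):

$$
\begin{aligned}
L_t(z_t)\le{}&-\beta s_t+(1+\kappa)(\bar H_t+e_t)+(1+\kappa)^2\omega\\
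&+\kappa(1+\kappa)\langle b_t,w_t-v_t''\rangle+\kappa\langle b_t,w_t-u_t\rangle .
\end{aligned} \tag{16}
$$

**Step 4: summation.** The coefficients of the two inner products in (16) add up to $\beta$. Since $t\tau_t^2\le1$, we have $\sum_tte_t\le\rho_gW_T/2$. Multiply (16) by $t$, sum over $t$, and apply (10), (13) and (14). Together with (11), this yields

$$
\begin{aligned}
\Gamma_TH(\bar z_T)\le{}&\big(\kappa\beta+2(1+\kappa)^2+\kappa\big)\,\omega\Gamma_T+\big(2\beta+4m(1+\kappa)+1\big)R\\
&+\Big(\frac{1+\kappa}2-\beta\Big)\rho_gW_T .
\end{aligned}
$$

As $\kappa\ge1$ and $m\ge2$, the three coefficients are at most $12\kappa^3$, $12m\kappa^2$ and $0$, respectively. Hence

$$
h(\bar z_T)\le H(\bar z_T)\le12\kappa^3\omega+\frac{24m\kappa^2R}{T^2},
$$

which is the second bound. ∎

## B Proof of Theorem 2

We use the classical lower bound for smooth convex minimization [22]. The form below is obtained from the worst-case quadratic of [23, §2.1.2] by subtracting its minimum value and rotating it adversarially, as in [24].

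**Fact.** *There is an absolute constant $c_0>0$ such that, for every $N\ge1$ and some dimension $n=n(N)$, the following holds. For each deterministic method that makes $N$ first-order queries in $\mathbb R^n$, there is a convex quadratic $q$ with $1$-Lipschitz gradient whose minimum value is $0$ and is attained in the unit ball $\mathbb B^n$, and which exceeds $c_0/N^2$ at all $N$ queries.*

By rescaling the variables and $g$, assume $D=3$ and $\rho_g=7$. Choose $c_1$ small enough that $\kappa\le4/(17\epsilon_g)$ and the integer $N$ below is positive.

On $\mathcal Y=\mathbb B^n$, the instances $(f,g)=(\rho_fq(y),0)$ and $(f,g)=(0,q(y))$ have $\omega=0$ for every margin. Counting the output as a query, the Fact gives the bounds $\Omega(\sqrt{\rho_f/\epsilon_f})$ and $\Omega(\epsilon_g^{-1/2})$. It remains to prove the bound $\Omega(\sqrt{\kappa/\epsilon_g})$ for $\kappa\ge256$.

**The instance.** Put $r=4/\kappa\le1/64$ and $s=17\epsilon_g\le r$. Let

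$$
N=\big\lfloor\sqrt{c_0/(6sr)}\big\rfloor=\Theta\big(\sqrt{\kappa/\epsilon_g}\big),
$$

and take $p>(N+1)/r$. Let $\mathcal X=\{x\ge0:\sum_jx_j\le1\}$ with $D_{\mathcal X}=2$. Let $\mathcal Y=[0,1]\times\mathbb B^n$, with points $y=(y_1,w)$. For an index $i$ and a function $q$ as in the Fact, define

$$
A(y)=q(w)+\tfrac s2(1-y_1)^2,\qquad B(x)=s(x_i+2r),\qquad g=B\,\mu(A/B),\qquad f=2\epsilon_fy_1 .
$$

Here $\mu(v)$ equals $1$ for $v\le\frac12$, equals $1+\frac12(v-\frac12)^2$ on $[\frac12,\frac32]$, and equals $v$ for $v\ge\frac32$. It is $C^1$, convex and nondecreasing, and $\mu(v)\ge\max\{1,v\}$. Note that $B\ge sr>0$ on $\mathcal X_r$.

**The assumptions hold.** The perspective $B\mu(A/B)$ is convex in $(A,B)$ and nondecreasing in $A$, so $g$ is convex. Since $\min_{\mathcal Y}A=0$, we have $g^*=B$, which is affine. Thus $h$ is convex and $\omega=0$.

The function $g$ is $C^1$ and piecewise $C^2$. With $v=A/B$,

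$$
\nabla^2g=\mu'(v)\nabla^2A+\frac{\mu''(v)}B(\nabla A-v\nabla B)(\nabla A-v\nabla B)^\top .
$$

Where $\mu''\ne0$, we have $\|\nabla A\|^2\le2A\le3B$ and $v^2\|\nabla B\|^2\le\frac94s^2\le\frac94B$. The two gradients are orthogonal, so $\|\nabla^2g\|\le7$.

Let $x$ be the $i$-th unit vector, let $y_1=0$, and let $w$ minimize $q$. Then $A\le B/2$, so this point is feasible. Hence $f^*=0$.

**The algorithm fails.** Run an algorithm that makes $N$ calls, and answer as if $g=A$. This is a deterministic first-order method for $q$. By the Fact, we can choose $q$ with $q>6sr$ at every query.

A point of $\mathcal X_r$ has at most $1/r$ coordinates above $2r$. So some index $i$ has $x_i\le2r$ at all $N$ queries and at the output. For this $i$, we have $B\le4sr$ at those points. At each query $A/B>3/2$, so $g=A$ nearby and the answers were correct.

If the output has $f\le\epsilon_f$, then $y_1\le\frac12$. In that case

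$$
h\ge A-B\ge s/8-4sr\ge s/16>\epsilon_g .
$$

So the output is not an $(\epsilon_f,\epsilon_g)$-solution. ∎

## C Proof of Theorem 3

We build an instance with defect at most $125$ on which a $(1/4,1/40)$-solution is hard to find. Multiplying $g$ by $\omega/125$ then gives the theorem. As in classical constructions [22], the good outer points lie in a hidden spherical cap. In addition, the exact inner solutions are hidden behind a scalar minimizer that cannot be located.

Put $N=\lfloor e^{p/800}/8\rfloor$. Pad the run to $N-1$ queries, and regard the output as query number $N$.

**A scalar function with a hidden minimizer.** Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(s)=-s$ on $[-\frac12,\frac12]$. Let $\delta_0=\min\{\frac14,\,1/(2\max|\chi''|)\}$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[-\delta_0,\delta_0]$. Define

$$
\ell_n=\Big(\frac{\delta_0}{8N}\Big)^n,\qquad o_0=0,\qquad o_n=o_{n-1}+\ell_{n-1}\xi_n,\qquad I_n=[o_n-\ell_n,\,o_n+\ell_n],
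$$

$$
q_0(s)=\frac{s^2}2,\qquad q_n(s)=q_{n-1}(s)+\ell_{n-1}^2\,\xi_n\,\chi\Big(\frac{s-o_{n-1}}{\ell_{n-1}}\Big).
$$

The interval $I_n$ lies in the middle half of $I_{n-1}$. By induction, $q_n(s)-\frac12(s-o_n)^2$ is constant on $I_n$, and $\frac12\le q_n''\le\frac32$ on $\mathbb R$.

Let $q=q_N$, let $q^*=q(o_N)=\min q$, and let $\nu=\ell_N^2/2$. Then $q=q_n$ outside $I_n$, and $q-q^*>\nu$ outside $I_N$.

**The instance.** Let $\mathcal X$ be the unit ball, with $D_{\mathcal X}=2$ and $r=4$, so that $\kappa=1$. Let $\mathcal Y=[-5,5]\times[-1,1]$ and $f=y_1$. Let $a$ be a uniformly random unit vector, independent of the $\xi_n$. Put

$$
\psi(s)=-\tfrac12-\big[-s-\tfrac14\big]_+^2,\qquad A=q(y_2)-q^*,\qquad B=\frac\nu{10}\big(\langle a,x\rangle-y_1\big),
$$

$$
g(x,y)=5\|x\|^2+\tfrac12\big[\psi(\langle a,x\rangle)-y_1\big]_+^2+q(y_2)+\frac1{2\nu}[B-A]_+^2 .
$$

We have $\psi(s)\le s$ for all $s$, since $s-\psi(s)=(s+\frac34)^2$ when $s\le-\frac14$. On $\mathcal X_r\times\mathcal Y$ we have $A\ge0$ and $B\le\nu$. It follows that

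$$
g^*(x)=5\|x\|^2+q^*,\qquad\mathcal S_x=\{y\in\mathcal Y:\ y_1\ge\langle a,x\rangle,\ y_2=o_N\}.
$$

So the feasible set is convex, the hyper-objective is $\langle a,x\rangle$, and $f^*=-1$.

**The assumptions hold.** Since $\psi''\ge-2$ almost everywhere and $[\psi-y_1]_+\le\frac92$, the sum of the first two terms of $g$ is convex. The function $A+[B-A]_+^2/(2\nu)$ is convex in $(A,B)$, and it is nondecreasing in $A$ for $A\ge0$ and $B\le\nu$. So the sum of the last two terms is convex as well. Hence $g$ is convex, and Assumption 2 holds with $c\equiv q^*$ and $\omega=125$.

The first three terms of $g$ have Lipschitz gradients with an absolute constant. The last term is $C^1$ and vanishes unless $B>A$. Where $B>A$, we have $q'(y_2)^2\le3A\le3\nu$ and $\|\nabla B\|^2\le\nu$, so its Hessian has norm at most $4+\frac32$. Thus $\rho_g$ is an absolute constant, independent of $N$ and $p$.

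**The algorithm fails.** Call query number $n$ *blind* if $y_2\notin I_n$ and $\langle a,x\rangle>-\frac14$. Near such a point, $g$ equals

$$
g_n(x,y)=5\|x\|^2+\tfrac12\big[-\tfrac12-y_1\big]_+^2+q_n(y_2).
$$

Consider the simulated run in which query $n$ is answered with $g_n$. In this run, query $n$ depends only on the algorithm's random seed and on $\xi_1,\dots,\xi_{n-1}$. It is therefore independent of $a$ and $\xi_n$, which gives

$$
\Pr(y_2\in I_n)\le\frac{\ell_n}{\delta_0\ell_{n-1}}=\frac1{8N},\qquad\Pr\big(\langle a,x\rangle\le-\tfrac14\big)\le e^{-p/800}\le\frac1{8N}.
$$

The second bound uses $\|x\|\le5$ and the cap estimate $\Pr(\langle a,e\rangle\ge t)\le e^{-pt^2/2}$, valid for a unit vector $e$ and $0\le t<1$ [25].

By a union bound, all $N$ simulated queries are blind with probability at least $3/4$. On this event the real run coincides with the simulated one, and its output has $\psi(\langle a,x\rangle)=-\frac12$. If the output also has $f\le f^*+\frac14$, then $y_1\le-\frac34$, and so $h\ge\frac1{32}>\frac1{40}$.

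The success probability, averaged over $(a,\xi)$, is therefore at most $1/4$. Hence it is at most $1/4$ on some fixed instance. ∎
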